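# Square-Root Hitting Times and the Linear Convergence of Random-Walk Algorithms for Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed nonconvex optimization in which a single token moves among the agents according to a known irreducible Markov chain. The global cost is the stationary average of the local costs, which are mean-square smooth. We introduce the parameter $\Lambda=\max_{x,S}\sqrt{\pi(S)}\,\mathbf E_x[T_S]$, where $\pi$ is the stationary distribution and $T_S$ is the hitting time of a set $S$ of agents. Under the Polyak–Łojasiewicz condition with condition number $\kappa$, our first- and zeroth-order algorithms reach expected relative accuracy $\varepsilon$ in $O((t_{\rm cov}+\Lambda\kappa)\log(1/\varepsilon))$ expected moves, where $t_{\rm cov}$ is the cover time. They do not use the Polyak–Łojasiewicz constant. Conversely, for $\kappa\ge Ct_{\rm cov}/\Lambda$, small $\varepsilon$ and sufficiently high dimension, every randomized black-box algorithm needs $\Omega(\Lambda\kappa\log(1/\varepsilon))$ moves. In this regime the optimal rate is therefore determined up to a universal constant for every chain, reversible or not. For transitive chains the lower bound also holds with individually smooth costs. Corresponding bounds hold for finding stationary points.

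## I. Introduction

Methods by which networked agents minimize a sum of private costs have been studied for four decades [1]. Linear convergence was first obtained under strong convexity or close variants of it, e.g., [2]. Yi, Zhang, Yang, Chai and Johansson [3] showed that convexity can be dropped. Their first- and zeroth-order algorithms converge linearly when the local costs are smooth and the global cost satisfies the Polyak–Łojasiewicz (P–Ł) condition [4], and they do so without knowing the P–Ł constant. In [3] the graph is static and undirected, and every agent transmits at every iteration. Directed and time-varying graphs are left open there.

Random-walk algorithms, also called token algorithms, are at the other extreme in communication [5]–[9]. One agent is active at a time, and it passes the token to a random out-neighbor. This works on any strongly connected digraph. The same model describes finite-sum optimization with Markovian sampling. The basic question is which property of the walk determines the best possible convergence rate.

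Existing rates are expressed through mixing or hitting times [6]–[9]. For smooth nonconvex costs, the method of Even [8] spends about $t_{\rm hit}$ moves to make the progress of one gradient step, where $t_{\rm hit}$ is the maximal hitting time. Powell and Lyu [9] also give bounds in terms of an averaged hitting time. With $n$ agents, both times are at least of order $n$. A lower bound proportional to $t_{\rm hit}$ is proved in [8], but it restricts only the smoothness of the global cost.

When the local costs are smooth and agents are sampled independently and uniformly, variance reduction lowers the factor $n$ to $\sqrt n$ [10], [11]. This is optimal [12], [13]. To our knowledge, the corresponding factor for a general Markov chain has not been identified.

This paper shows that, for mean-square smooth costs, the factor is
$$
\Lambda=\max_{x\in[n],\ \emptyset\ne S\subseteq[n]}\sqrt{\pi(S)}\;\mathbf E_x[T_S].\tag{1}
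$$
Replacing the exponent $1/2$ in (1) by $0$ gives $t_{\rm hit}$. Replacing it by $1$ gives the order of the mixing time of a lazy reversible chain [14], [15]. The contributions are as follows.

1. For every known irreducible chain, we give first- and zeroth-order algorithms that spend $O(\Lambda)$ expected moves per gradient step, amortized over epochs of expected length $O(t_{\rm cov})$. The same parameters give a sublinear rate without the P–Ł condition and a linear rate with it (Theorems 2–4).
2. We prove a matching lower bound for every chain when $\kappa\ge Ct_{\rm cov}/\Lambda$, the accuracy is small and the dimension is large. It needs no linear-span assumption. For transitive chains it holds under the individual smoothness assumed in [3] (Theorem 5).
3. For reversible transitive chains we express $\Lambda$ through the Laplacian spectrum. On the $d$-dimensional torus it is of order $n^{\max\{1/2,\,2/d\}}$. Hence, for $d\ge4$, the leading term for a nearest-neighbor walk has the same order as for independent sampling (Proposition 1).

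TABLE I compares these results with earlier ones.

**TABLE I.** Network factor in the leading term of the number of moves.

| Reference | Sampling | Smoothness | Upper bound | Matching lower bound |
|---|---|---|---|---|
| [8] | Markov chain | Individual | About $t_{\rm hit}$ | Not for this class |
| [10]–[13] | Independent, uniform | Mean-square or individual | $\sqrt n$ | Yes |
| This paper | Any irreducible chain | Mean-square | $\Lambda$ | Yes, for large $\kappa$ and $p$ |
| This paper | Any transitive chain | Individual | $\Lambda$ | Yes, for large $\kappa$ and $p$ |

The main tool is an estimator of a network average whose error after about $t$ moves is $O(\Lambda/t)$ (Theorem 1). Its normalized errors are square-summable over all dyadic time scales. This property keeps logarithmic factors out of the rates.

Several ingredients come from earlier work. Estimating gradient differences is the idea behind [10], [11], and dyadic arrangements of such estimates appear in [16], [17]. Learning a control variate is classical in randomized quadrature [18]. The stopping rule is the local rule of Lovász and Winkler [19]. Lemmas 1 and 3 are in the spirit of the relations among capacities, Sobolev inequalities and heat kernels [20], [21]. The hard instance is a chain in the sense of [22], with geometric weights as in [23]. Spreading a hidden direction over individually smooth components was done for independent sampling in [13].

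Sections II and III give the preliminaries and the problem. Sections IV and V present the algorithms, Section VI the lower bound, and Section VII examples. Section V­III concludes. The proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. For functions $g,h$ on $[n]$, let $\pi(g)=\sum_i\pi_ig(i)$, $\langle g,h\rangle=\pi(gh)$ and $|g|_r=\pi(|g|^r)^{1/r}$. Products of functions are pointwise, and $B^*$ is the adjoint of $B$ for $\langle\cdot,\cdot\rangle$. A *density* is a function $g\ge0$ with $\pi(g)=1$. The point density at $x$ is $\iota_x=\mathbf 1_{\{x\}}/\pi_x$. The constants $c,C$, and those hidden in $O$, $\Omega$, $\Theta$ and $\asymp$, are universal unless stated otherwise.

## II. Preliminaries

### A. Random Walks on Graphs

Let $P$ be an irreducible stochastic matrix on $[n]$, $n\ge2$, with stationary distribution $\pi$. Agent $i$ passes the token to agent $j$ with probability $P_{ij}$. The holder at time $t$ is $X_t$, and $T_S=\min\{t\ge0:X_t\in S\}$.

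Let $t_{\rm hit}=\max_{x,y}\mathbf E_x[T_{\{y\}}]$. Let $t_{\rm cov}$ be the expected time to visit all agents from the worst starting point. Definition (1) and Matthews' bound [24] give
$$
\tfrac1{\sqrt2}\le\Lambda\le t_{\rm hit}\le t_{\rm cov}\le(1+\ln n)\,\Lambda/\sqrt{\min\nolimits_i\pi_i}.\tag{2}
$$

Let $\Pi$ be the matrix whose rows all equal $\pi$. The fundamental matrix $Z=(I-P+\Pi)^{-1}-\Pi$ satisfies $(I-P)Z=Z(I-P)=I-\Pi$ and $\Pi Z=Z\Pi=0$.

### B. Polyak–Łojasiewicz Condition

A differentiable function $f$ with infimum $f^*>-\infty$ satisfies the P–Ł condition with constant $\nu>0$ if $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$.

### C. Deterministic Gradient Estimator

As in [3], we use the forward-difference estimator of [25]:
$$
\hat\nabla f(x,\delta)=\frac1\delta\sum_{l=1}^p\big(f(x+\delta\mathbf e_l)-f(x)\big)\mathbf e_l .
$$

## III. Problem Formulation and Assumptions

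Agent $i$ holds a differentiable function $f_i:\mathbb R^p\to\mathbb R$. The problem is
$$
\min_{x\in\mathbb R^p}f(x)=\sum_{i=1}^n\pi_if_i(x).
$$
For doubly stochastic $P$, this is the uniform average considered in [3].

**Assumption 1.** The matrix $P$ is irreducible and known.

**Assumption 2.** $f(0)-f^*\le\Delta<\infty$.

**Assumption 3.** $\sum_i\pi_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 4.** The function $f$ satisfies the P–Ł condition with constant $\nu$. We write $\kappa=L/\nu$.

A *token algorithm* is any randomized procedure that, at time $t$, may query the value and gradient of $f_{X_t}$ at finitely many adaptively chosen points. It does not control the walk. Its cost is the number of moves.

**Remark 1.** Assumption 3 holds if every $\nabla f_i$ is $L$-Lipschitz. We assume neither convexity nor a bound on the differences between local gradients. The chain may be periodic or nonreversible. Suppose that a digraph is redrawn independently from a fixed distribution at each time, and that the holder chooses among its current out-links by a fixed rule. Then the token still follows a Markov chain, and the results apply whenever that chain is irreducible.

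## IV. Distributed First-Order Token Algorithm

### A. Algorithm Description

Let $\ell$ be the least element of $\{1,2,4,\dots\}$ with $\ell\ge\Lambda$. By (2), $\ell<2\Lambda$. For $j\ge0$, define
$$
R_j=\max\{1,2^{-j}\ell\},\qquad A_j=\frac1{R_j}\sum_{s=0}^{R_j-1}P^s .
$$

**Slots.** Suppose that the token is at $x$. Follow the walk, and whenever it is at $y$, including at the start, mark the current time with probability
$$
\frac{\pi_y}{(1+2\Lambda)\pi_y+Z_{xy}}.\tag{3}
$$
The $2\ell$ positions $\omega_0,\dots,\omega_{2\ell-1}$ beginning at the first marked time form a *slot*. The rule is then restarted. By Lemma 2, successive slots are independent stationary paths, and each takes at most $6\Lambda$ expected moves.

Let $M$ be a universal integer, fixed in Appendix B. A *batch of order $i$* consists of $M2^i$ slots. For a batch $\mathcal B$, let $\operatorname{av}_{\mathcal B}$ denote the average over its slots and over $s=0,\dots,\ell-1$. Its empirical density is $m_{\mathcal B}=\operatorname{av}_{\mathcal B}[\iota_{\omega_s}]$.

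**An estimator of $A_j$.** Take fresh batches $\mathcal B_j,\dots,\mathcal B_0$ in this order, where $\mathcal B_i$ has order $i$. Set
$$
v_i=(A_i^3)^*(1-m_{\mathcal B_i}),\qquad w_j=1,\qquad w_{i-1}=w_iv_i .
$$
Define a random linear operator $W_j$ by
$$
W_jh=\sum_{i=0}^j\operatorname{av}_{\mathcal B_i}\big[w_i(\omega_s)\,\bar h_s\,\iota_{\omega_s}\big],\qquad
\bar h_s=\frac1{R_j}\sum_{r=0}^{R_j-1}h(\omega_{s+r}).\tag{4}
$$
Each batch corrects a smoothed version of the sampling error of the preceding batch.

**An estimator of $\pi(h)$.** Take a fresh batch of order $j$, with empirical density $m$. Then construct $W_j,W_{j-1},\dots,W_0$ in this order, each from fresh slots. Set
$$
r_j=1-m,\qquad u_i=(A_i^2)^*r_i,\qquad r_{i-1}=(A_i-W_i)^*u_i,
$$
$$
\mathcal I_j(h)=\langle m,h\rangle+\sum_{i=0}^j\langle u_i,W_ih\rangle.\tag{5}
$$
This uses at most $5M2^j$ slots. The estimator is a weighted sum of the values of $h$ along the walk. Each weight depends only on the walk up to that visit, so the sum can be accumulated online. For vector-valued $h$, we apply (5) to each coordinate with the same weights.

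**Gradient steps.** Let $G(x)$ be the function $i\mapsto\nabla f_i(x)$. A *frame* consists of $5M$ slots, and the algorithm makes one gradient step per frame.

For $j\ge0$ and $b\ge1$, *task $(j,b)$* uses frames $2^jb,\dots,2^j(b+1)-1$ to compute
$$
d^{j,b}=\mathcal I_j\Big(G(x_{2^jb})-G\big(x_{2^{j+1}(\lfloor b/2\rfloor-1)_+}\big)\Big).\tag{6}
$$
Tasks with different $j$ run concurrently on the same slots. Let $b_j(k)=\lfloor k/2^j\rfloor-2$.

> **Algorithm 1: Distributed First-Order Token Algorithm**
>
> **Input:** $P$ and $L$. Set $K=\lceil t_{\rm cov}/\Lambda\rceil$, $\eta=1/(20L)$ and $y_0=0$.
>
> For each epoch $r=0,1,\dots$:
> 1. Set $x_0=y_r$. Follow the walk until all agents have been visited, and accumulate $\bar g=\pi(G(x_0))$.
> 2. For $k=0,\dots,K-1$:
>    - Set $g_k=\bar g+\sum_{j:\,b_j(k)\ge1}d^{j,b_j(k)}$.
>    - Run frame $k$, advancing its tasks that satisfy $2^j(b+2)<K$.
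>    - Set $x_{k+1}=x_k-\eta g_k$.
> 3. Set $y_{r+1}=x_K$.

**Remark 2.** Each visit requires $O(\log 2K)$ local gradients. The token carries $O(\log 2K)$ vectors in $\mathbb R^p$, and $O((n+\Lambda)\log 2K)$ scalars for the weights. For uniform $\pi$, (2) gives $\log 2K=O(\log n)$.

### B. Convergence Analysis

We first state the property of (5) on which the rates rest.

**Theorem 1.** Under Assumption 1, every $h:[n]\to\mathbb R$ satisfies $\mathbf E[\mathcal I_j(h)]=\pi(h)$ and
$$
\sum_{j=0}^\infty4^j\,\mathbf E\big[(\mathcal I_j(h)-\pi(h))^2\big]\le|h|_2^2 .\tag{7}
$$

*Proof:* See Appendix B.

Let $x_{r,k}$ denote the iterate $x_k$ of epoch $r$.

**Theorem 2.** Under Assumptions 1–3, an epoch of Algorithm 1 takes $O(t_{\rm cov})$ expected moves, and for all $N\ge1$,
$$
\frac1{NK}\sum_{r<N}\sum_{k<K}\mathbf E\|\nabla f(x_{r,k})\|^2\le\frac{40L\Delta}{NK}.
$$
Hence a uniformly chosen iterate $\hat x$ satisfies $\mathbf E\|\nabla f(\hat x)\|^2\le\epsilon^2$ after $O(t_{\rm cov}+\Lambda L\Delta/\epsilon^2)$ expected moves.

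**Theorem 3.** Under Assumptions 1–4, Algorithm 1 satisfies
$$
\mathbf E[f(y_N)-f^*]\le(1+\gamma)^{-N}\Delta,\qquad\gamma=\min\Big\{1,\frac K{20\kappa}\Big\}.
$$
Hence, for $\varepsilon\le1/2$, an expected gap of at most $\varepsilon\Delta$ is reached after $O((t_{\rm cov}+\Lambda\kappa)\log(1/\varepsilon))$ expected moves.

*Proof:* Both theorems are proved in Appendix C.

**Remark 3.** As in [3], the two rates hold with the same parameters, and these parameters do not involve $\nu$.

## V. Distributed Zeroth-Order Token Algorithm

### A. Algorithm Description

**Algorithm 2** is Algorithm 1 with $G(x)$ replaced, in epoch $r$, by $i\mapsto\hat\nabla f_i(x,\delta_r)$, where
$$
0<\delta_r\le2^{-r}\sqrt{\Delta/(KpL)}.
$$
Each local gradient is thus replaced by $p+1$ exact function values.

### B. Convergence Analysis

**Theorem 4.** Under Assumptions 1–3, Theorem 2 holds for Algorithm 2 with $40$ replaced by $160$. Under Assumptions 1–4, Algorithm 2 satisfies $\mathbf E[f(y_N)-f^*]\le9(1+\gamma)^{-N}\Delta$. The orders of both move counts are unchanged.

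*Proof:* See Appendix C.

## VI. Lower Bound

We call $P$ *transitive* if some group $\Gamma$ of permutations acts transitively on $[n]$ and preserves $P$. Random walks on directed or undirected Cayley graphs are examples.

**Theorem 5.** Let $P$ be irreducible, $\kappa\ge Ct_{\rm cov}/\Lambda$ and $\varepsilon\le2^{-22}$. Consider a token algorithm that makes at most $Q$ queries, counting its output as one. Set $k=1$ and suppose that
$$
p\ge Ck\,\kappa\log(1/\varepsilon)\,\log\big(Q\kappa\log(1/\varepsilon)\big).\tag{8}
$$

(i) There are costs satisfying Assumptions 2–4 with the following property. With probability at least $3/4$, every point $x$ queried or output during the first $c\Lambda\kappa\log(1/\varepsilon)$ moves has $f(x)-f^*>\varepsilon\Delta$.

(ii) If $P$ is transitive and (8) holds with $k=|\Gamma|$, then these costs can be chosen so that every $\nabla f_i$ is $L$-Lipschitz.

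Both statements remain true if the algorithm knows the whole walk in advance.

*Proof:* See Appendix D.

**Remark 4.** In the regime of Theorem 5, the optimal number of moves is $\Theta(\Lambda\kappa\log(1/\varepsilon))$. The dimension in (8) grows only logarithmically with $Q$. Hence the bound also covers zeroth-order algorithms that use a number of function values polynomial in $p$.

**Remark 5.** Take $\varepsilon=2^{-22}$ and $\nu=\epsilon^2/(2\varepsilon\Delta)$. A point with gap larger than $\varepsilon\Delta$ then has $\|\nabla f(x)\|>\epsilon$. Thus, in high dimension and for $L\Delta/\epsilon^2\ge Ct_{\rm cov}/\Lambda$, finding an $\epsilon$-stationary point takes $\Omega(\Lambda L\Delta/\epsilon^2)$ moves. This matches Theorem 2.

## VII. Examples

**Proposition 1.** Let $P$ be reversible and transitive, and let $\lambda_1\le\dots\le\lambda_{n-1}$ be the positive eigenvalues of $I-P$. Then
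$$
\Lambda\asymp\max_{1\le k<n}\frac{\sqrt k}{\lambda_k}.
$$

*Proof:* See Appendix E.

For simple random walk on the $d$-dimensional torus with $n$ vertices, $\lambda_k\asymp(k/n)^{2/d}$, with constants depending on $d$. TABLE II lists the resulting orders. The hitting times are standard [24].

**TABLE II.** Orders of the network parameters.

| Graph | $1/\lambda_1$ | $\Lambda$ | $t_{\rm hit}$ |
|---|---|---|---|
| Cycle | $n^2$ | $n^2$ | $n^2$ |
| Torus, $d=2$ | $n$ | $n$ | $n\log n$ |
| Torus, $d=3$ | $n^{2/3}$ | $n^{2/3}$ | $n$ |
| Torus, fixed $d\ge4$ | $n^{2/d}$ | $\sqrt n$ | $n$ |
| Complete graph | $1$ | $\sqrt n$ | $n$ |

Dimension four is also critical for the intersection time of two walks. For lazy reversible transitive chains, that time is of order $(\sum_k\lambda_k^{-2})^{1/2}$ [26]. Proposition 1 identifies $\Lambda$ with the corresponding weak norm.

## VIII. Conclusions

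For ill-conditioned, high-dimensional and mean-square smooth P–Ł problems, the optimal linear rate of token algorithms is determined by (1), up to a universal constant, for every irreducible chain. The algorithms need to know $P$, and their constants have not been optimized. Open questions include the exact complexity for small $\kappa$, the complexity under individual smoothness on nontransitive chains, and adversarially varying graphs.

## Appendix

### A. Useful Lemmas

We use Dynkin's formula for a hitting time $T$:
$$
\mathbf E[v(X_T)-v(X_0)]=\mathbf E\sum_{s<T}(Pv-v)(X_s).
$$
For the stationary chain, define the positive semidefinite quadratic form
$$
\mathcal N_m(h)=\mathbf E_\pi\Big[\Big(\frac1m\sum_{s<m}h(X_s)\Big)^2\Big]\le|h|_2^2 .
$$

**Lemma 1.** For every density $g$ there is a function $v\ge0$ such that
$$
\pi(v\ge u)\le\Lambda^2/u^2\quad(u>0),\qquad\sum_{s<R}P^sg\le R+v\quad(R\ge1).
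$$
Moreover, $Z_{xy}\ge-2\Lambda\pi_y$ for all $x,y$.

*Proof:* Let $v=Zg-\min Zg$. Then $Pv-v=1-g\le1$. Suppose that $S=\{v\ge u\}$ is nonempty, and start the walk at a point $x$ with $v(x)=0$. Dynkin's formula gives $u\le\mathbf E_x[T_S]\le\Lambda/\sqrt{\pi(S)}$, which is the first bound.

The second bound follows from $\sum_{s<R}P^s(g-1)=v-P^Rv\le v$. Finally,
$$
-\min Zg=\pi(v)\le\int_0^\infty\min\{1,\Lambda^2/u^2\}\,du=2\Lambda .
$$
Taking $g=\iota_y$ gives the last claim. ∎

**Lemma 2.** From any $x$, rule (3) is well defined. The first marked position has law $\pi$ and is reached after $2\Lambda$ expected moves.

*Proof:* Let $\xi_y=Z_{xy}+2\Lambda\pi_y$, which is nonnegative by Lemma 1. As a row vector, $\xi$ satisfies $\xi(I-P)=\mathbf e_x^\top-\pi$. The rule continues at $y$ with probability $c_y=\xi_y/(\xi_y+\pi_y)<1$.

The vector of expected visit counts, up to and including the mark, is the unique solution of $w=\mathbf e_x^\top+w\operatorname{diag}(c)P$. The vector $w=\xi+\pi$ solves this equation. Hence the mark occurs at $y$ with probability $w_y(1-c_y)=\pi_y$. The expected number of moves is $\sum_yw_yc_y=\sum_y\xi_y=2\Lambda$. ∎

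The law in Lemma 2 does not depend on $x$. Each slot is therefore independent of the history up to the end of the preceding slot.

**Lemma 3.** Let $q=\ell/R_j\le2^j$. For $d\in\{2,3\}$ and all $x$,
$$
|A_j^d\iota_x|_2^2\le C_0q^2,\qquad\mathcal N_\ell(A_j^d\iota_x)\le C_0q,
$$
where $C_0$ is universal.

*Proof:* Write $A=A_j$. For a density $g$, Markov's inequality and Lemma 1 give $\pi(Ag\ge u)\le\min\{1/u,4q^2/u^2\}$. The second bound is trivial for $u\le2$. Integration gives $\pi((Ag)^{3/2})\le12q$. By homogeneity,
$$
\pi\big((Ag)^{3/2}\big)\le12q\,\pi(g)^{3/2}\qquad\text{for all }g\ge0.\tag{9}
$$

Jensen's inequality gives $(A^2\iota_x)^{3/2}\le A\big((A\iota_x)^{3/2}\big)$. Applying (9) twice yields $\pi((A^2\iota_x)^{9/4})\le(12q)^{5/2}$. The operator $A$ contracts every $L^r(\pi)$, so the density $h=A^d\iota_x$ satisfies
$$
\pi(h^{9/4})\le Cq^{5/2}.
$$
Splitting at the level $h=q^2$ gives $\pi(h^2)\le q^2+q^{-1/2}\pi(h^{9/4})\le Cq^2$.

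Next, let $v$ be given by Lemma 1 for $h$, and set $y=v/\ell$. Since $\pi(y\ge u)\le u^{-2}$, we have $\pi(y^{9/5}\mathbf 1_{y>q})\le10q^{-1/5}$. Hölder's inequality gives
$$
\langle h,y\rangle\le q+|h|_{9/4}\,|y\mathbf 1_{y>q}|_{9/5}\le q+Cq^{10/9}q^{-1/9}\le Cq .
$$
Because $h\ge0$, expanding the square gives $\mathcal N_\ell(h)\le2\langle h,A_0h\rangle\le2(1+\langle h,y\rangle)\le Cq$. ∎

**Lemma 4.** After enlarging the universal constant $C_0\ge1$, every $h$ satisfies
$$
\sum_{j\ge0}\Big[\mathcal N_{R_{j+1}}\big((I-A_j^3)h\big)+2^j\mathcal N_\ell\big((I-A_j^3)h\big)\Big]\le C_0|h|_2^2 .
$$

*Proof:* Terms with $R_j=1$ vanish. The others are indexed by $R=R_j\in\{2,4,\dots,\ell\}$, and they have $R_{j+1}=R/2$ and $2^j=\ell/R$.

The operator $A_j^3$ is a convex combination of the powers $P^s$ with $s<3R$. Thus $I-A_j^3=(I-P)V_R(P)$ for a polynomial $V_R$ of degree less than $3R$ with coefficients in $[0,1]$. On the unit circle,
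$$
|V_R(z)|\le\min\{3R,\ 2/|1-z|\}.\tag{10}
$$

Let $w=V_R(P)h$, $g=(I-P)w$ and $\mathcal D(u)=|u|_2^2-|Pu|_2^2$. The form $\mathcal D$ is positive semidefinite, and $\sum_{s\ge0}\mathcal D(P^su)\le|u|_2^2$ by telescoping.

Decompose $\sum_{s<m}g(X_s)$ into its conditional expectation given $X_0$ and the subsequent martingale differences. Since $\sum_{s<k}P^sg=(I-P^k)w$, orthogonality gives
$$
m^2\mathcal N_m(g)=|(I-P^m)w|_2^2+\sum_{k=1}^{m-1}\mathcal D\big((I-P^k)w\big).\tag{11}
$$

Set $F_R=\sum_{s<4R}\mathcal D(P^sh)^{1/2}$. The Cauchy–Schwarz inequality gives $F_R^2\le4\sqrt R\sum_{s<4R}\sqrt{s+1}\,\mathcal D(P^sh)$. Summing the geometric series in $R$ gives
$$
\sum_RF_R^2/R\le C\sum_s\mathcal D(P^sh)\le C|h|_2^2.\tag{12}
$$

*The case $m=\ell$.* We have $|w|_2\le3R|h|_2$ and $\mathcal D(w)\le F_R^2$. Also $\mathcal D((I-P^k)w)\le2\mathcal D(w)+2\mathcal D(P^kw)$. Hence (11) gives
$$
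\frac\ell R\,\mathcal N_\ell(g)\le\frac{54R}\ell|h|_2^2+\frac{2F_R^2}R .
$$
By (12), the sum over $R$ is at most $C|h|_2^2$.

*The case $m=R/2$.* For $k<m$, the polynomial $(1-z^k)V_R(z)$ has degree less than $4R$ and coefficients in $[-1,1]$. Hence (11) gives
$$
\mathcal N_{R/2}(g)\le4|\phi_R(P)h|_2^2+\frac{2F_R^2}R,\qquad\phi_R(z)=\frac{(1-z^{R/2})V_R(z)}R .
$$
Let $\mu$ be the spectral measure of the stationary sequence $h(X_s)$. Its total mass is $|h|_2^2$. Conditioning on $X_0$ contracts $L^2$, so $|\phi_R(P)h|_2^2\le\int|\phi_R|^2d\mu$. By (10),
$$
|\phi_R(z)|\le\min\Big\{\tfrac32R|1-z|,\ \frac4{R|1-z|}\Big\}.
$$
The sum of $|\phi_R(z)|^2$ over powers of two is therefore bounded uniformly on the circle. Together with (12), this proves the lemma. ∎

**Lemma 5.** Let $\Lambda_\pi=\max_S\sqrt{\pi(S)}\,\mathbf E_\pi[T_S]$. Then $|Z^*\iota_x|_1\le4\Lambda_\pi$ for all $x$, and
$$
\max_x\mathbf E_x[T_S]\le8\Lambda_\pi+2\mathbf E_\pi[T_S].
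$$
In particular, $\Lambda_\pi\le\Lambda\le10\Lambda_\pi$.

*Proof:* The probabilities $\mathbf P_\pi(T_S>r)$ are invariant under time reversal. Hence the reversed chain $P^*$ has the same $\Lambda_\pi$.

The function $v=Z^*\iota_x$ satisfies $\pi(v)=0$ and $P^*v-v\le1$. Dynkin's formula for $P^*$ from a stationary start gives $\pi(v\ge u)\le\Lambda_\pi^2/u^2$. Thus the positive and negative parts of $v$ each have mean at most $2\Lambda_\pi$. This proves the first claim, and it gives $|(Z\mathbf 1_B)(x)|=|\langle v,\mathbf 1_B\rangle|\le2\Lambda_\pi$ for every set $B$.

Outside $B$ we have $(P-I)Z\mathbf 1_B=\pi(B)$. Dynkin's formula therefore gives $\pi(B)\mathbf E_x[T_B]\le4\Lambda_\pi$.

Now take $B=\{y:\mathbf E_y[T_S]\le2\mathbf E_\pi[T_S]\}$, so that $\pi(B)\ge1/2$. The walk reaches $B$ in expected time at most $8\Lambda_\pi$. From there it reaches $S$ in expected time at most $2\mathbf E_\pi[T_S]$. ∎

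### B. Proof of Theorem 1

Fix an integer $M\ge20C_0^2$. For a batch $\mathcal B$ of order $i$, independence of the slots gives
$$
\mathbf E[m_{\mathcal B}]=1,\qquad\mathbf E\langle m_{\mathcal B}-1,h\rangle^2\le\frac{\mathcal N_\ell(h)}{M2^i}.\tag{13}
$$

**Step 1: the weights in (4).** We have $v_i(x)=\langle1-m_{\mathcal B_i},A_i^3\iota_x\rangle$. By (13) and Lemma 3, $\mathbf E[v_i(x)^2]\le C_0/M\le1/8$. Independence of the batches gives
$$
\mathbf E[w_i(x)^2]\le8^{i-j}.\tag{14}
$$

Define $a_0=m_{\mathcal B_0}$ and $a_i=m_{\mathcal B_i}+v_ia_{i-1}$. Then $\mathbf E[a_i]=1$ and $a_j=\sum_{i\le j}w_im_{\mathcal B_i}$. Moreover,
$$
\langle a_i-1,h\rangle=\langle m_{\mathcal B_i}-1,(I-A_i^3)h\rangle+\langle a_{i-1}-1,v_ih\rangle .
$$
The last term is centered given $\mathcal B_i$.

Let $\sigma_i^2=\sup_{|h|_2=1}\mathbf E\langle a_i-1,h\rangle^2$. By (13) and Lemma 4, $\sigma_0^2\le1/M$ and $\sigma_i^2\le C_04^{-i}/M+\sigma_{i-1}^2/8$. By induction,
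$$
\sigma_i^2\le2C_04^{-i}/M.\tag{15}
$$

**Step 2: the operator $W_j$.** For fixed $u$ and $h$,
$$
\langle u,(W_j-A_j)h\rangle=\langle a_j-1,uA_jh\rangle+\sum_{i=0}^j\operatorname{av}_{\mathcal B_i}\Big[(uw_i)(\omega_s)\big(\bar h_s-(A_jh)(\omega_s)\big)\Big].
$$
Let $V=\mathbf E[u(\omega_0)^2\bar h_0^2]$. By (15) and Jensen's inequality, the first term has second moment at most $2C_04^{-j}V/M$.

The sum vanishes if $R_j=1$. Otherwise $R_j=2^{-j}\ell$. Each summand is centered given the earlier slots and $\omega_0,\dots,\omega_s$, and it is determined by time $s+R_j-1$. Two summands are therefore orthogonal unless they lie in the same slot at distance less than $R_j$. By (14), the sum has second moment at most
$$
\sum_{i=0}^j\frac{2R_j}{M2^i\ell}\,8^{i-j}V\le\frac{3\cdot4^{-j}}MV .
$$
Consequently $\mathbf E[W_j]=A_j$, and
$$
\mathbf E\langle u,(W_j-A_j)h\rangle^2\le\frac{4^{-j}}{2C_0}\,\mathbf E\big[u(\omega_0)^2\bar h_0^2\big].\tag{16}
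$$

Any positive semidefinite form $\mathcal Q$ can be written as $\mathcal Q(g)=\sum_a\langle\rho_a,g\rangle^2$. Apply (16) with $u=(A_j^2)^*\rho_a$, so that $u(x)=\langle\rho_a,A_j^2\iota_x\rangle$, and sum over $a$. This gives
$$
\mathbf E\,\mathcal Q\big(A_j^2(A_j-W_j)h\big)\le\frac{4^{-j}}{2C_0}\,\max_x\mathcal Q(A_j^2\iota_x)\;\mathcal N_{R_j}(h).\tag{17}
$$

**Step 3: the estimator (5).** Define $\hat h_{-1}=0$ and
$$
\hat h_i=A_i^3\hat h_{i-1}+A_i^2W_i(h-\hat h_{i-1}),\qquad e_i=h-\hat h_i .
$$
The definitions preceding (5) give $\langle r_i,\hat h_i\rangle=\langle u_i,W_ih\rangle+\langle r_{i-1},\hat h_{i-1}\rangle$. Summing over $i$ yields
$$
\mathcal I_j(h)-\pi(h)=\langle m-1,e_j\rangle.\tag{18}
$$
Since $m$ is independent of $e_j$, the estimator is unbiased.

The law of $e_i$ does not depend on $j$, and
$$
e_i=(I-A_i^3)h+A_i^2(A_i-W_i)e_{i-1},
$$
where $W_i$ is independent of $e_{i-1}$. Let $\theta_i=\mathbf E\,\mathcal N_{R_i}(e_{i-1})$. Apply (17) and Lemma 3 with $\mathcal Q=\mathcal N_{R_{i+1}}$ and with $\mathcal Q=\mathcal N_\ell$. This gives
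$$
\theta_{i+1}\le\mathcal N_{R_{i+1}}\big((I-A_i^3)h\big)+\frac{\theta_i}2,\qquad
2^i\,\mathbf E\,\mathcal N_\ell(e_i)\le2^i\mathcal N_\ell\big((I-A_i^3)h\big)+\frac{\theta_i}2 .
$$

Since $\theta_0\le|h|_2^2$, the first inequality and Lemma 4 give $\sum_i\theta_i\le4C_0|h|_2^2$. The second then gives $\sum_j2^j\,\mathbf E\,\mathcal N_\ell(e_j)\le3C_0|h|_2^2$. By (13) and (18), the left side of (7) is at most $3C_0|h|_2^2/M\le|h|_2^2$. ∎

### C. Proofs of Theorems 2–4

By Lemma 2, an epoch takes at most $t_{\rm cov}+30M\Lambda K=O(t_{\rm cov})$ expected moves.

We treat both algorithms together. For vector-valued $h$, write $|h|_2^2=\sum_i\pi_i\|h(i)\|^2$. In epoch $r$, the function $G(x)$ differs from $i\mapsto\nabla f_i(x)$ by at most $\beta$ in this norm. For Algorithm 1, $\beta=0$. For Algorithm 2, $\beta=\sqrt pL\delta_r/2$. The latter follows by writing each difference quotient as an integral of a partial derivative and applying Minkowski's inequality with Assumption 3.

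Fix an epoch. Let $D_t=G(x_{t+1})-G(x_t)$ and $U=\sum_{t<K}\mathbf E\|x_{t+1}-x_t\|^2$. Then
$$
H:=\sum_{t<K}\mathbf E|D_t|_2^2\le2L^2U+8K\beta^2.\tag{19}
$$

**Gradient error.** We have $b_{j+1}(k)=\lfloor b_j(k)/2\rfloor-1$, which has two consequences.

First, the differences (6) used in $g_k$ telescope to $G(x_{(k-2)_+})-G(x_0)$.

Second, the task used at level $j+1$ ends before the task used at level $j$ starts. Each task has its argument fixed when it starts, and its slots are independent of the past. By Theorem 1, the errors of the tasks used in $g_k$ are martingale differences, so they are orthogonal.

Let $\mathcal E_j(h)=\mathbf E\|\mathcal I_j(h)-\pi(h)\|^2$ for deterministic $h$. This is a positive semidefinite form. Task $(j,b)$ is used for at most $2^j$ values of $k$. Its argument is a sum of at most $3\cdot2^j$ increments $D_t$, and each increment occurs in at most three tasks of level $j$. The Cauchy–Schwarz inequality and (7) give
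$$
\sum_{k<K}\mathbf E\big\|g_k-\pi(G(x_{(k-2)_+}))\big\|^2\le9\sum_{t<K}\mathbf E\sum_j4^j\mathcal E_j(D_t)\le9H .
$$

The two-step delay contributes at most $4H$ to the summed squared error, and the bias contributes at most $K\beta^2$. By (19),
$$
\sum_{k<K}\mathbf E\|g_k-\nabla f(x_k)\|^2\le3(13H+K\beta^2)\le78L^2U+315K\beta^2.\tag{20}
$$

**Descent.** Assumption 3 implies that $\nabla f$ is $L$-Lipschitz. As in [11], this gives
$$
f(x_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{k+1}-x_k\|^2+\frac\eta2\|g_k-\nabla f(x_k)\|^2 .
$$
Let $\alpha_k=\mathbf E[f(x_k)-f^*]$ and $B_r=8K\beta^2/L$. Sum this inequality over the whole epoch, and also from $k$ to $K-1$. With (20) and $\eta=1/(20L)$, we obtain
$$
\alpha_K+\frac\eta2\sum_{k<K}\mathbf E\|\nabla f(x_k)\|^2+7LU\le\alpha_0+B_r,\tag{21}
$$
$$
\alpha_K\le\alpha_k+2LU+B_r\qquad(0\le k<K).\tag{22}
$$

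For Algorithm 1, $B_r=0$. For Algorithm 2, $B_r\le2\Delta4^{-r}$. Summing (21) over the epochs proves Theorem 2 and the first part of Theorem 4.

Under Assumption 4, the gradient term in (21) is at least $\gamma\min_{k<K}\alpha_k$. By (22), it is at least $\gamma(\alpha_K-2LU-B_r)$. Since $\gamma\le1$,
$$
(1+\gamma)\alpha_K\le\alpha_0+2B_r .
$$
Iterating over the epochs gives
$$
(1+\gamma)^N\,\mathbf E[f(y_N)-f^*]\le\Delta+2\sum_{r\ge0}2^rB_r .
$$
The right side equals $\Delta$ for Algorithm 1 and is at most $9\Delta$ for Algorithm 2. Thus $O((1+\kappa/K)\log(1/\varepsilon))$ epochs suffice. The move counts follow from $t_{\rm cov}/K\le\Lambda$. ∎

### D. Proof of Theorem 5

**Step 1: sets that are slow to reach.** Let $S$ attain $\Lambda_\pi$, and set $m=\mathbf E_\pi[T_S]$. Since $\Lambda_\pi\le m$, Lemma 5 gives $\max_x\mathbf E_x[T_S]\le10m$. Hence, for any starting law and any integer $r\ge0$,
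$$
\mathbf E[T_S]\le r+10m\,\mathbf P(T_S>r).\tag{23}
$$
The set $B=\{x:\mathbf E_x[T_S]\ge m/2\}$ satisfies $m\le m/2+10m\,\pi(B)$, so $\pi(B)\ge1/20$.

For each $t\ge1$, define sets $S_{t,1},\dots,S_{t,k}$ as follows.

- In case (i), $k=1$. Take $S_{t,1}=B$ for odd $t$ and $S_{t,1}=S$ for even $t$.
- In case (ii), take the $k=|\Gamma|$ images of $S$ under $\Gamma$, with multiplicity.

Let $\tau_0=0$. Let $\tau_t$ be the first time $r\ge\tau_{t-1}$ at which fewer than $k/40$ of the sets $S_{t,a}$ remain unvisited during $[\tau_{t-1},r]$. We claim that, for even $t$,
$$
\mathbf P\big(\tau_t-\tau_{t-1}>m/4\mid X_0,\dots,X_{\tau_{t-1}}\big)\ge1/40.\tag{24}
$$

In case (i), the stage starts in $B$, and (24) follows from (23) with $r=\lfloor m/4\rfloor$.

In case (ii), transitivity shows that, from any start, the expected fraction of sets unvisited after $r$ moves is $\mathbf P_\pi(T_S>r)$. By (23), this is at least $1/20$ for $r=\lfloor m/4\rfloor$. The fraction is therefore at least $1/40$ with probability at least $1/40$.

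By (24) and the Chernoff bound, for all $T$ larger than a universal constant,
$$
\mathbf P(\tau_T\ge mT/1000)\ge0.9.\tag{25}
$$

**Step 2: the costs.** Let $s=\sqrt{\pi(S)/20}$. The parameters $T$, $\mu$ and $\rho\in(0,1)$ are fixed below. Write $x=(x_1,\dots,x_{2T})$, where each block $x_t$ consists of $k$ subblocks of dimension $\mu$. Any remaining coordinates are unused.

Let $\zeta_{t,a}$ be supported on subblock $a$, with independent uniform entries $\pm\mu^{-1/2}$. Define
$$
u_t=\frac1{\sqrt k}\sum_a\zeta_{t,a},\qquad z_{i,t}=\frac s{\sqrt k}\sum_a\frac{\mathbf 1\{i\in S_{t,a}\}}{\pi(S_{t,a})}\,\zeta_{t,a}.
$$
Then $\|u_t\|=1$ and $\sum_i\pi_iz_{i,t}=su_t$. In case (i), $\sum_i\pi_i\max_t\|z_{i,t}\|^2\le2$. In case (ii), each agent lies in exactly $k\pi(S)$ of the sets, so $\|z_{i,t}\|\le1$.

Fix a smooth nonincreasing function $\vartheta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Set
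$$
a_t=\rho^{t-1},\qquad y_t=x_t/a_t,\qquad b_t=(\|y_t\|-1)_+,\qquad d_t=\|y_t-u_t\|,
$$
$$
\chi_t=\vartheta(\|y_t\|-2),\qquad\varphi_t=\vartheta(16d_t-1),\qquad\varphi_0=1 .
$$
Define
$$
F_i(x)=\sum_{t=1}^{2T}a_t^2\Big[s\Big(1+\frac{b_t^2}2\Big)-\varphi_{t-1}\chi_t\Big(\frac{s(15-\|y_t\|^2)}{16}+\frac{z_{i,t}^\top y_t}8\Big)\Big].
$$
Then $\sum_i\pi_iF_i=s\Phi$, where
$$
\Phi=\sum_t\Phi_t,\qquad\Phi_t=a_t^2\Big(1+\frac{b_t^2}2-\varphi_{t-1}\psi_t\Big),\qquad\psi_t=\chi_t\Big(1-\frac{d_t^2}{16}\Big)\in[0,1].
$$
Thus $\min\Phi=0$, attained at $y_t=u_t$, and $\Phi(0)\le\sum_ta_t^2$.

The cutoffs have first and second derivatives bounded independently of the dimension. The factor $\chi_t$ vanishes for $\|y_t\|\ge3$, and $b_t^2/2$ has a $1$-Lipschitz gradient in $y_t$. Each block occurs in at most two summands, and $a_t\le a_{t-1}$. Hence $\nabla F_i$ is Lipschitz with constant $C\max\{1,\max_t\|z_{i,t}\|\}$.

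It follows that the $F_i$ satisfy Assumption 3 with a universal constant $C_1$. In case (ii), each $\nabla F_i$ is $C_1$-Lipschitz.

**Step 3: the P–Ł condition.** Moving $y_t$ in the direction $y_t-u_t$ increases neither $\varphi_t$ nor $\chi_t$. Therefore
$$
a_td_t\|\nabla_{x_t}\Phi\|\ge(x_t-a_tu_t)^\top\nabla_{x_t}\Phi\ge a_t^2\big(b_t^2+\varphi_{t-1}\chi_td_t^2/8\big).\tag{26}
$$

Call $t$ *good* if $\varphi_{t-1}=1$ or $\|y_t\|>2$. When $\|y_t\|>2$, we have $b_t\ge d_t/3$ and $d_t>1$. When $\|y_t\|\le2$, we have $\chi_t=1$. In all cases $b_t\le d_t$. Thus every good $t$ satisfies
$$
\|\nabla_{x_t}\Phi\|\ge a_td_t/9,\qquad\Phi_t\le\tfrac32a_t^2d_t^2\le122\|\nabla_{x_t}\Phi\|^2 .
$$

Suppose that some index is not good, and let $t_0$ be the first index with $d_{t_0}>1/16$. Then $t_0$ is good, so $\|\nabla\Phi\|\ge a_{t_0}/144$. Every index $t$ that is not good exceeds $t_0$ and has $\Phi_t\le\frac32a_t^2$. These terms sum to at most $\frac32a_{t_0}^2/(1-\rho^2)$.

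Altogether, for a universal constant $C_2$,
$$
\Phi\le\frac{C_2}{1-\rho^2}\|\nabla\Phi\|^2 .
$$

Set $1-\rho^2=2C_1C_2/(s\kappa)$. We have $\sqrt{\pi(S)}=\Lambda_\pi/m\ge\Lambda/(10t_{\rm cov})$. The hypothesis on $\kappa$ therefore makes $s\kappa$ as large a universal constant as needed. In particular, $\rho^2\ge1/2$.

Define $f_i(x)=(L/C_1)\lambda^2F_i(x/\lambda)$, with $\lambda$ chosen so that $f(0)=\Delta$. The value $\Phi(0)$, and hence $\lambda$, does not depend on the signs. These costs satisfy Assumptions 2–4, and in case (ii) every $\nabla f_i$ is $L$-Lipschitz.

Choose
$$
T=\Big\lceil\frac{\ln(1/(2048\varepsilon))}{\ln\rho^{-2}}\Big\rceil\asymp s\kappa\log(1/\varepsilon).
$$
Say that $x$ *opens* block $t$ if $d_t\le1/8$. If it does not, then $\varphi_t$ vanishes near $x$ and $\Phi_t(x)\ge a_t^2/1024$. A point that opens no block $t\ge T$ therefore satisfies
$$
\Phi(x)\ge\frac{\rho^{2(T-1)}}{2048}\sum_{t=1}^{2T}a_t^2>\varepsilon\,\Phi(0).\tag{27}
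$$

**Step 4: block $t$ stays closed until time $\tau_t$.** Work in the unscaled coordinates, and condition on the whole walk and on the algorithm's random seed. Consider a modified oracle which, at time $r$, replaces $\varphi_t$ by zero for every $t$ with $\tau_t>r$.

Before time $\tau_t$, its answers involve the vectors $\zeta_{t,a}$ only through $z_{X_r,t}$, and only at times $r\ge\tau_{t-1}$. By the definition of $\tau_t$, at least $k/40$ of these vectors are thus independent of all queries made before $\tau_t$.

Consider such a query with $x_t\ne0$. The other vectors contribute at most $\sqrt{39/40}\,\|x_t\|$ to $u_t^\top x_t$. By Hoeffding's inequality, the independent ones contribute more than $\|x_t\|/500$ with probability at most $\exp(-\mu/500000)$.

Opening block $t$ requires $x_t\ne0$ and $u_t^\top x_t\ge\sqrt{63/64}\,\|x_t\|$. Also $\sqrt{39/40}+1/500<\sqrt{63/64}$. Take $\mu=\lceil500000\ln(20TQ)\rceil$, which (8) permits. By a union bound, with probability at least $0.9$, no query of the modified run opens any block $t$ before time $\tau_t$.

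On this event the true and modified runs coincide, by induction over the queries. Combine this with (25) and (27). With probability at least $0.8$, all points produced before time $mT/1000$ have gap larger than $\varepsilon\Delta$. Finally,
$$
mT\asymp m\sqrt{\pi(S)}\,\kappa\log(1/\varepsilon)\asymp\Lambda\kappa\log(1/\varepsilon).
$$
Averaging over the signs gives a fixed instance with the stated property. ∎

### E. Proof of Proposition 1

Let $W=\max_k\sqrt k/\lambda_k$.

**Upper bound on $\Lambda$.** Fix a nonempty proper subset $S$. Let $h(x)=\mathbf E_x[T_S]$, $m=\pi(h)$ and $g=1-h/m$. Then $\pi(g)=0$, $g=1$ on $S$, and $\langle g,(I-P)g\rangle=1/m$.

Split $g=g_1+g_2$, where $g_1$ is the spectral component with eigenvalues below $\theta=m/(8W^2)$. By transitivity, the kernel of each spectral projection has constant diagonal. At most $W^2\theta^2$ positive eigenvalues lie below $\theta$, and $1/\lambda_k\le W/\sqrt k$. The Cauchy–Schwarz inequality gives
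$$
\max_xg_1(x)^2\le\frac1m\sum_{\lambda_k<\theta}\frac1{\lambda_k}\le\frac{2W^2\theta}m=\frac14 .
$$
Thus $g_2\ge1/2$ on $S$, and $\pi(S)/4\le|g_2|_2^2\le1/(m\theta)=8W^2/m^2$. Hence $\Lambda_\pi\le\sqrt{32}\,W$, and Lemma 5 gives $\Lambda\le CW$.

**Lower bound on $\Lambda$.** Fix $k$, and take the largest $R_j$ with $(R_j-1)\lambda_k\le1/2$. Then $A_j$ has at least $k$ eigenvalues that are at least $1/2$. By Lemma 3,
$$
\frac k{16}\le\operatorname{tr}A_j^4=\sum_x\pi_x|A_j^2\iota_x|_2^2\le C_0\frac{\ell^2}{R_j^2}.
$$
If $R_j<\ell$, maximality gives $1/R_j<4\lambda_k$, so $\sqrt k/\lambda_k\le C\Lambda$.

If $R_j=\ell$, then $k\le16C_0$. By Lemma 5, the operator norm of $Z$ on $L^\infty$ is at most $4\Lambda$. Its eigenvalue $1/\lambda_k$ is therefore at most $4\Lambda$, and again $\sqrt k/\lambda_k\le C\Lambda$. ∎
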